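# A Fundamental Lemma for Reachable Linear Time-Varying Systems and the Exact Number of Experiments It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' Fundamental Lemma gives a condition on the input alone under which recorded data represent every controllable time-invariant plant. Ensemble methods for linear time-varying (LTV) systems instead assume a rank condition on the measured response. This paper proves a Fundamental Lemma, with its converse, for LTV plants that are reachable in every window of $\nu$ steps and are otherwise arbitrary, with singular state matrices allowed. The experiments are noise-free and start at rest. The necessary and sufficient input condition is called hierarchical excitation. We determine exactly how many experiments it requires: for $m$ inputs, horizon $N$ and a fixed window length, the number is $m\nu\log_2N+O(1)$. The same count is necessary for a preplanned ensemble to determine the LQ gains of every such plant under positive definite weights. For $T$-periodic plants in this class with unknown initial state, the shortest universal single experiment has length $m\nu T\log_2T+O(T)$, whereas lifting gives order $T^2$. Finally, without any reachability assumption, we characterize when input-output data recorded from rest identify an LTV system of bounded order, and find the smallest such ensemble for each plant.

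## 1. Introduction

Direct data-driven control replaces a plant model by recorded trajectories. For linear time-invariant (LTI) systems, this is justified by the Fundamental Lemma [2]: if the input is persistently exciting, the data span all short trajectories of every controllable plant of the given order. The hypothesis involves only the input, so it can be secured before the experiment. The lemma underlies data-based controller design [3] and has a quantitative version [4]. Shakouri, van Waarde and Camlibel proved that its input condition is also necessary [5]. Complementary results decide whether given data identify an LTI system [6] and give the shortest identifying experiment [7].

Less is known under time variation. Extensions exist for parameter-varying systems [8] and, through lifting, for periodic systems [9]. For general LTV plants, ensembles of experiments have been used for identification [10] and control [11]. Vahedi Noori and Babazadeh [1] solve the finite-horizon LQ problem from $n+m$ experiments, where $n$ and $m$ are the state and input dimensions. They assume that an input-state matrix has full row rank at every instant. They name as open both a Fundamental Lemma for arbitrary LTV dynamics and an LTV theory of informativity in the sense of [12].

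The obstacle is that a time-varying plant can store a combination of past inputs and reproduce a later input in its state. This suggests that a plant-independent guarantee needs a number of experiments proportional to the horizon. We show that logarithmically many suffice, because a reachable plant cannot carry stored information across $\nu$ instants without mixing in the inputs of those instants.

The contributions, all for noise-free data, are as follows.

(i) For $\nu$-step reachable plants started at rest, we prove a Fundamental Lemma with a necessary and sufficient input condition (Theorem 1). Under a stronger condition, it holds for arbitrary initial states outside a bounded number of instants (Theorem 2).

(ii) We find the exact minimum number of experiments and an optimal binary design (Theorem 3). On bounded, uniformly reachable, exponentially stable plants, its smallest singular value has a lower bound independent of the horizon (Theorem 4).

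(iii) With positive definite weights, the same condition is necessary for a preplanned ensemble to determine the LQ gains of every plant in the class (Theorem 5).

(iv) For $\nu$-step reachable periodic plants, we find the shortest universal single experiment up to lower-order terms (Theorem 6).

(v) For input-output ensembles recorded from rest, with a bound on the order and optionally on the lag, we give an exact informativity test and the smallest informative ensemble (Theorem 7).

Our design uses the ruler pattern known from vertex ranking, tree-depth and conflict-free coloring [13–15]. What is new is that this structure characterizes excitation of LTV systems, and that arbitrary real inputs cannot improve on it. Theorem 7 is an LTV counterpart of [6,7] and uses Willems' idea of choosing the shortest laws satisfied by the data [16].

Section 2 states the problems, and Section 3 proves the lemma. Section 4 treats experiment design, Section 5 treats informativity, and Section 6 gives examples.

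**Notation:** $[i,j]$ is an interval of integers. For matrices $U_t$ and a set $I$ of instants, $U_I$ is their vertical stack. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\sigma_{\min}(M)=\min_{|v|=1}|M^Tv|$. Unit coordinate vectors are denoted by $\mathbf e_i$.

## 2. Problem setup

Consider the system
$$
x(k+1)=A(k)x(k)+B(k)u(k),\qquad y(k)=C(k)x(k)+F(k)u(k),\tag{1}
$$
for $k\in[0,N-1]$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Let $\Phi(k,j)=A(k-1)\cdots A(j)$, $\Phi(k,k)=I$, and
$$
\mathcal R_k=\big[\Phi(k,k-\nu+1)B(k-\nu)\ \ \cdots\ \ B(k-1)\big].
$$
The class $\mathcal P(n,m,\nu)$ consists of all plants with $\operatorname{rank}\mathcal R_k=n$ for every $k\in[\nu,N]$. No bound, stability, invertibility or slow variation is assumed. A controllable LTI plant belongs to the class with $\nu=n$. Throughout, $1\le n\le m\nu$, $L\ge1$ is a window length, and $N\ge\nu+L$.

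An ensemble consists of $l$ experiments on the same plant. The columns of $U_k$, $X_k$ and $Y_k$ are their inputs, states and outputs at time $k$. Define
$$
D_k=\begin{bmatrix}X_k\\ U_{[k,k+L-1]}\end{bmatrix}.
$$
For $L=1$, full row rank of $D_k$ is the assumption made in [1].

Unless stated otherwise, $X_0=0$. A common unknown initial state reduces to this case by subtracting one zero-input experiment. Some restriction is unavoidable: when $A(k)=I$, suitable initial states make $X_k=0$ at any prescribed time.

An input ensemble is **universal** if
$$
\operatorname{rank}D_k=n+mL\quad\text{for all }k\in[\nu,N-L]\tag{2}
$$
holds for every plant in $\mathcal P(n,m,\nu)$.

**Problem 1.** Characterize the universal ensembles and find their minimum size.

**Problem 2.** Decide whether a recorded input-output ensemble identifies the plant, and find the minimum size of such an ensemble.

## 3. A Fundamental Lemma for LTV systems

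**Definition 1.** An input ensemble is **hierarchically exciting of order $(\nu,L)$** if the following hold for intervals $I\subseteq[0,N-1]$.

* **(H1)** If $I$ has length $\nu+L$, then $U_I$ has full row rank.
* **(H2)** If $I$ is longer, it contains an interval $J$ of length $\nu$, disjoint from its last $L$ instants, such that
$$
\operatorname{rank}U_I=m\nu+\operatorname{rank}U_{I\setminus J}.\tag{3}
$$

The condition can be checked with $O(N^3)$ rank computations on the inputs.

**Theorem 1.** The following statements are equivalent.

(a) The ensemble is hierarchically exciting of order $(\nu,L)$.

(b) The ensemble is universal.

(c) For every plant in $\mathcal P(n,m,\nu)$, every output equation and every $I=[k,k+L-1]$ with $k\in[\nu,N-L]$, a pair $(u_I,y_I)$ is a trajectory of (1) from some state $x(k)$ if and only if
$$
\begin{bmatrix}u_I\\y_I\end{bmatrix}=\begin{bmatrix}U_I\\Y_I\end{bmatrix}g\quad\text{for some }g\in\mathbb R^l.
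$$

If (a) fails, some plant in the class violates (2) for every choice of $X_0$.

A **relation** is a sequence $c_t\in\mathbb R^m$ with $\sum_tc_t^TU_t=0$. A sequence is **anchored at $k$** if it has two properties:

* It vanishes for $t\ge k+L$.
* Whenever it vanishes on $\nu$ consecutive instants before $k$, it vanishes at all earlier instants.

**Lemma 1.** Under hierarchical excitation, no nonzero relation is anchored at any $k\le N-L$. Without it, some nonzero relation is anchored at a $k\in[\nu,N-L]$.

**Proof.** Comparing the dimensions of left kernels shows that (3) holds exactly when every relation supported in $I$ vanishes on $J$.

Assume (H1) and (H2). Let $c\ne0$ be a relation anchored at $k$, and let $i$ be its first nonzero instant. If $i\ge k-\nu$, this contradicts (H1). Otherwise (H2), applied to $[i,k+L-1]$, makes $c$ vanish on $\nu$ consecutive instants in $[i,k-1]$. Anchoring then gives $c_i=0$, a contradiction.

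If (H1) fails on $[k-\nu,k+L-1]$, any nonzero relation supported there is anchored at $k$. Suppose (H2) fails on $I=[i,k+L-1]$. For each admissible $J$, the relations vanishing on $J$ form a proper subspace of the relations supported in $I$. A relation outside these finitely many subspaces is nonzero and anchored at $k$. ∎

**Proof of Theorem 1.** The trajectories on $I$ are a linear image of the pairs $(x(k),u_I)$, and this map is injective when $y=x$. Hence (b) and (c) are equivalent.

*(a) implies (b).* Given $\xi\in\mathbb R^n$ and $\eta=(\eta_0,\dots,\eta_{L-1})\in\mathbb R^{mL}$, define
$$
z_t=\Phi(k,t)^T\xi,\qquad
c_t=\begin{cases}B(t)^Tz_{t+1},&t<k,\\ \eta_{t-k},&k\le t<k+L,\\0,&t\ge k+L.\end{cases}\tag{4}
$$
The dynamics give
$$
[\xi^T\ \eta^T]D_k=z_0^TX_0+\sum_tc_t^TU_t,\tag{5}
$$
$$
c_{[e-\nu,e-1]}=\mathcal R_e^Tz_e\qquad(\nu\le e\le k).\tag{6}
$$
If the left side of (6) vanishes, then $z_e=0$, and so all earlier $z_t$ and $c_t$ vanish. Thus $c$ is anchored at $k$. By (6) with $e=k$, it is nonzero whenever $(\xi,\eta)\neq0$. Since $X_0=0$, a nonzero left null vector of $D_k$ would contradict Lemma 1.

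*(b) implies (a).* Suppose (a) fails, and take a nonzero relation $c$ anchored at $k\in[\nu,N-L]$. Start with $a_t=1$ and $b_t=\mathbf e_1\in\mathbb R^m$ for all $t$. If the first nonzero instant $i$ of $c$ precedes $k$, reset
$$
a_i=0,\qquad b_t=c_t\quad(i\le t<k).
$$
Consider the plant
$$
A(t)=\operatorname{diag}(a_t,I_{n-1}),\qquad B(t)=\begin{bmatrix}b_t^T\\ \widetilde B(t)\end{bmatrix}.\tag{7}
$$

The first row of each $\mathcal R_e$ is nonzero. If $b_{e-1}$ was not reset, the row contains $\mathbf e_1^T$. Otherwise, anchoring places the last nonzero $c_t$ with $t<e$ in $[e-\nu,e-1]$, and the row contains $c_t^T$.

The other rows of $\mathcal R_e$ are $[\widetilde B(e-\nu)\ \cdots\ \widetilde B(e-1)]$. Since $n\le m\nu$, the rank is $n$ outside a proper algebraic set of choices of $\widetilde B$. Avoiding these finitely many sets gives a plant in $\mathcal P(n,m,\nu)$.

If $i\ge k$, the input rows of $D_k$ are dependent. If $i<k$, then for every $X_0$ the first row of $X_k$ is
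$$
\sum_{t<k}c_t^TU_t=-\sum_{t=k}^{k+L-1}c_t^TU_t.
$$
In both cases (2) fails. ∎

Unknown initial states can spoil only a bounded number of instants.

**Theorem 2.** Let $N\ge2\nu+2L$, and let the ensemble be hierarchically exciting of order $(2\nu+L,L)$. For every plant in $\mathcal P(n,m,\nu)$ and every $X_0$, the equality in (2) fails for at most $n(\nu+L)$ values of $k$.

**Proof.** Otherwise there are $n+1$ failing instants $k_i$, pairwise at least $\nu+L$ apart, with nonzero left null vectors $(\xi_i,\eta_i)$. The vectors $\Phi(k_i,0)^T\xi_i$ are dependent. Keep a minimal dependent subfamily $k_1<\dots<k_q$, and rescale it so that these vectors sum to zero.

Summing (5) gives a relation $c$. Outside the windows $[k_i,k_i+L-1]$, it satisfies
$$
c_t=B(t)^Tz_{t+1},\qquad z_t=\sum_{k_i\ge t}\Phi(k_i,t)^T\xi_i.
$$
Minimality implies $z_t\ne0$ for $k_1<t\le k_q$. If $q\ge2$, (6) at $e=k_q$ therefore gives $c\ne0$. If $q=1$, then $c\ne0$ as in Theorem 1.

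Suppose $c$ vanishes on $2\nu+L$ consecutive instants before $k_q$. These include an interval $[e-\nu,e-1]$ that avoids all the windows. Then $z_e=0$ by (6), so $e\le k_1$ and $c$ vanishes at all earlier instants. Thus $c$ is anchored at $k_q$ with $2\nu+L$ in place of $\nu$, contradicting Lemma 1. ∎

**Remark 1.** White noise is not universal. With independent Gaussian inputs and $l<mN$, any $l$ input rows are almost surely independent, so Definition 1 fails on the whole horizon. For a plant fixed in advance, however, $n+mL$ Gaussian experiments satisfy (2) almost surely. The lower bounds in Section 4 concern one ensemble that works for all plants, as in [2,5].

## 4. Optimal data ensembles

### 4.1. The exact number of experiments

For $M\ge L$, define, over integers $\lambda$ and $s$,
$$
f(M)=\min\{\lambda+s\nu:\ \lambda\ge L,\ s\ge0,\ 2^s(\lambda+\nu)\ge M+\nu\}.
$$
There is a minimizer with $\lambda<L+\nu$, because a larger $\lambda$ allows the replacement of $(\lambda,s)$ by $(\lambda-\nu,s+1)$.

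Fix such a minimizer for $M=N$. Let $v(q)$ be the exponent of $2$ in the positive integer $q$. Write $t=q(\lambda+\nu)+\theta$ with $0\le\theta<\lambda+\nu$, and set
$$
\operatorname{label}(t)=\begin{cases}\theta,&\theta<\lambda,\\ \theta+\nu\,v(q+1),&\theta\ge\lambda,\end{cases}
\qquad U_t=\mathbf e_{\operatorname{label}(t)}^T\otimes I_m.\tag{8}
$$
The labels lie in $[0,\lambda+s\nu-1]$. Each experiment applies unit impulses to one input channel at the instants carrying one label.

**Theorem 3.** The minimum size of a universal ensemble is exactly $l^*=mf(N)$, and (8) attains it. In particular,
$$
\Big|\,l^*-mL-m\nu\log_2\frac{N+\nu}{L+\nu}\,\Big|\le m\nu.
$$
The lower bound remains valid if the experimenter may also prescribe the initial states.

**Proof.** *Lower bound.* By the last assertion of Theorem 1, hierarchical excitation is necessary for any choice of initial states. We show by induction that $\operatorname{rank}U_I\ge mf(M)$ for every interval $I$ of length $M\ge L$.

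For $M\le\nu+L$, (H1) gives rank $mM\ge mf(M)$. For larger $M$, remove the interval $J$ supplied by (H2). The longer remaining piece has length $M'\ge L$ with $2(M'+\nu)\ge M+\nu$. Hence $f(M)\le\nu+f(M')$, and (3) gives
$$
\operatorname{rank}U_I\ge m\nu+mf(M')\ge mf(M).
$$

*Construction.* The design alternates *leaves* of length $\lambda$ with *separators* $J_1,J_2,\dots$ of length $\nu$. A sequence is a relation exactly when its entries sum to zero on each label. Suppose $c\ne0$ is a relation anchored at $k$. Call a separator active if $c$ does not vanish on it.

The active separators have consecutive indices. Indeed, since $\lambda\ge L$, a separator between two active ones ends before $k$, so anchoring makes it active too. In a nonempty set of consecutive positive integers, $v$ has a unique maximizer. The labels of that separator occur on no other active separator, so $c$ vanishes on it. Consequently, no separator is active.

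Let $t$ be the last nonzero instant of $c$ in the first leaf on which $c$ is nonzero. Its label must recur at a nonzero instant $t'\ge t+\lambda+\nu$. Since $t'\le k+L-1$, we have $t+\nu<k$. But $c$ vanishes on $[t+1,t+\nu]$, so anchoring gives $c_t=0$. This contradiction proves universality by Lemma 1 and Theorem 1.

Finally, put $b=\log_2((N+\nu)/(L+\nu))$. The pair $(L,\lceil b\rceil)$ is feasible, and a minimizer with $\lambda<L+\nu$ has $s\ge b-1$. This gives the estimate. ∎

### 4.2. A horizon-independent singular value bound

**Theorem 4.** Suppose, at all times, that
$$
\|B(k)\|\le\beta,\qquad\|\Phi(k,j)\|\le\kappa\rho^{k-j},\qquad\sigma_{\min}(\mathcal R_k)\ge\alpha,
$$
where $0<\rho<1$ and $0<\alpha\le1$. Put $\Gamma=\alpha^{-1}\big(1+\beta\kappa/(1-\rho)\big)$. Choose an integer $H\ge1$ such that $\kappa\rho^H\Gamma^h<1$, where $h=L/\nu+\log_2H+4$. Then the design (8) satisfies
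$$
\sigma_{\min}(D_k)\ge\Gamma^{-h}\qquad(\nu\le k\le N-L).
$$

Such an $H$ always exists and does not depend on $N$. The design uses none of $\alpha,\beta,\kappa,\rho$.

**Proof.** Take a unit vector $(\xi,\eta)$, define $c$ by (4), and let $\varepsilon$ be the norm of (5). This is the norm of the vector of label sums of $c$.

Start at $i_0=\max(0,k-H)$. While $i_r<k-\nu$, (H2) supplies an interval $I_r\subseteq[i_r,k-1]$ of length $\nu$ whose labels occur only once in $[i_r,k+L-1]$. Let $i_{r+1}$ be the instant after $I_r$. Suppose the process stops after $q$ steps.

The intervals $I_r$ have disjoint sets of labels. On at most $H$ consecutive integers, $v$ takes at most $\lceil\log_2H\rceil+1$ values. Hence $q\nu\le\lambda+\nu(\log_2H+2)$, and so $q+1\le h$.

Put $\omega_r=\varepsilon+\sum_{t<i_r}|c_t|$. Stability gives
$$
\sum_{t<i_r}|c_t|\le\frac{\beta\kappa}{1-\rho}|z_{i_r}|.
$$
Uniqueness of the labels and (6) give $\alpha|z_{i_{r+1}}|\le|c_{I_r}|\le\omega_r$. Therefore $\omega_{r+1}\le\Gamma\omega_r$. Also, $\omega_0\le\alpha\Gamma\max(\varepsilon,\kappa\rho^H)$.

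The labels in $[k-\nu,k+L-1]$ are distinct, and $i_q\ge k-\nu$. Thus
$$
\alpha\le|c_{[k-\nu,k+L-1]}|\le\omega_q\le\alpha\Gamma^h\max(\varepsilon,\kappa\rho^H).
$$
The choice of $H$ forces $\varepsilon\ge\Gamma^{-h}$. ∎

**Remark 2.** The converse in Theorem 1 uses one singular state matrix. If all $A(k)$ are invertible, $m(\nu+L)$ experiments give (2): use private labels for the first $\nu$ instants and cycle through $L$ further labels afterwards. Indeed, (6) at $e=\nu$ then forces $\xi=0$. This relies on early responses never vanishing exactly.

Hierarchical excitation is still necessary for a uniform quantitative guarantee. If it fails, replace $a_i=0$ in (7) by $\delta\to0$. This gives invertible, uniformly bounded and uniformly reachable plants with $\sigma_{\min}(D_k)\to0$.

### 4.3. Finite-horizon LQ control

Use the first $\nu$ steps as a warm-up, and consider the cost
$$
\gamma^Nx^T(N)Q_fx(N)+\sum_{k=\nu}^{N-1}\gamma^k\big[x^T(k)Q(k)x(k)+u^T(k)R(k)u(k)\big],
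$$
with $\gamma\in(0,1]$ and known weights $Q_f,Q(k),R(k)\succ0$.

**Theorem 5.** The input-state data of a preplanned ensemble determine the optimal gains $K^*(\nu),\dots,K^*(N-1)$ for every plant in $\mathcal P(n,m,\nu)$ if and only if the ensemble is hierarchically exciting of order $(\nu,1)$. The minimum number of experiments is therefore $mf(N)$ with $L=1$, whether or not a model is identified.

**Proof.** Under hierarchical excitation, $[A(k)\ B(k)]=X_{k+1}D_k^\dagger$ for $k\ge\nu$, and the Riccati recursion gives the gains.

Otherwise take the plant (7) and a nonzero left null vector $(\xi,\eta)$ of $D_k$. At this instant, $A=I$ and $B\ne0$. Replace these two matrices by $A+w\xi^T$ and $B+w\eta^T$. The data are unchanged, and the plant stays in the class for small $w\in\mathbb R^n$. The Riccati matrix $P=P(k+1)\succ0$ is unchanged too.

If all these plants had the same gain $K$ at time $k$, then
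$$
RK+\gamma(B+w\eta^T)^TP(A+BK+w\zeta^T)=0,\qquad\zeta=\xi+K^T\eta,
$$
for all small $w$. The quadratic term forces $\eta=0$ or $\zeta=0$.

If $\eta=0$, then $\zeta\ne0$, and the linear term gives $B=0$. If $\eta\ne0$, the linear term gives $A+BK=0$. The constant term then gives $K=0$, and hence $A=0$. Both cases are contradictions. ∎

### 4.4. Special case: one trajectory of a periodic system

Let $A$ and $B$ be $T$-periodic, with $\operatorname{rank}\mathcal R_k=n$ for all $k\ge\nu$. Call a single input $u_{[0,M-1]}$ universal if, for every such plant, **every initial state** and every phase $k$, the vectors
$$
\begin{bmatrix}x(t)\\u_{[t,t+L-1]}\end{bmatrix},\qquad t\equiv k\pmod T,\quad 0\le t\le M-L,\tag{9}
$$
span $\mathbb R^{n+mL}$.

**Theorem 6.** For fixed $n,m,\nu,L$, the shortest universal input has length
$$
m\nu T\log_2T+O(T)\qquad(T\to\infty).
$$

The proof is in Appendix A.

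### 4.5. Comparison of sample efficiency

Table 1 compares the guarantees for $L=1$. Lifting a periodic plant produces $mT$ inputs, so applying [2] requires at least $(mT+1)(n+1)-1$ periods. Theorem 6 reduces this to logarithmically many periods when the reachability window does not grow with $T$.

**Table 1.** Data requirements and guarantees.

| Method | Data | Guarantee |
|---|---|---|
| Ensemble rank condition [1,11] | $n+m$ experiments | Checked after the experiments |
| One impulse per experiment | $mN$ experiments | Every plant in $\mathcal P(n,m,\nu)$ |
| Theorem 3 | $m\nu\log_2N+O(1)$ experiments | Same class, exact minimum |
| Periodic lifting [2,9] | Order $T^2$ samples | Every controllable periodic plant |
| Theorem 6 | $m\nu T\log_2T+O(T)$ samples | Every $\nu$-step reachable periodic plant, optimal leading term |

## 5. Informativity of input-output ensembles

We now solve Problem 2, with no reachability assumption and no state measurements. Started at rest, (1) defines a causal linear map $G:u\mapsto y$. Write $w=(u,y)$ for its trajectories. For $i\le j$, define
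$$
d_{ij}(G)=\dim\{y(j):\ w\text{ is a trajectory},\ w_{[i,j-1]}=0,\ u(j)=0\}.
$$
This number is nondecreasing in $i$, and $d_{0j}=0$. It vanishes exactly when $w_{[i,j-1]}$ and $u(j)$ determine $y(j)$. Adding one instant at a time shows that the trajectories restricted to $[i,j]$ have dimension
$$
m(j-i+1)+\sum_{t=i}^jd_{it}(G).\tag{10}
$$
Likewise, $n_i(G)=\sum_{j\ge i}d_{ij}(G)$ is the rank of the block of $G$ from $u_{[0,i-1]}$ to $y_{[i,N-1]}$. We use the classical realization theorem [17]: a causal map has a realization (1) of dimension $n$ if and only if all these ranks are at most $n$.

Let $\mathcal M(n,\mu)$ contain the maps with $n_i\le n$ for all $i$ and with lag at most $\mu$, meaning that $d_{j-\mu,j}=0$ for $j\ge\mu$. Taking $\mu=N$ removes the lag bound. Assume that the plant belongs to this class. An ensemble is **informative** if no other map in the class reproduces it.

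With $W_t=[U_t^T\ Y_t^T]^T$, compute
$$
\hat d_{ij}=\operatorname{rank}W_{[i,j]}-\operatorname{rank}\begin{bmatrix}W_{[i,j-1]}\\U_j\end{bmatrix},\qquad\hat n_i=\sum_{j\ge i}\hat d_{ij},
$$
$$
s_j=\max\{i\le j:\hat d_{ij}=0\},\qquad
r_j=\max\{i\in[0,s_j]:\ i=0\text{ or }i=j-\mu\text{ or }\hat n_i=n\}.
$$

**Theorem 7.** (a) The ensemble is informative if and only if
$$
\operatorname{rank}W_{[r_j,j]}=m(j-r_j+1)+\sum_{t=r_j}^j\hat d_{r_jt}\quad\text{for every }j.\tag{11}
$$
(b) For a given $G\in\mathcal M(n,\mu)$, compute $r_j$ with $d_{ij}(G)$ in place of $\hat d_{ij}$. The minimum size of an informative ensemble is
$$
\max_j\Big(m(j-r_j+1)+\sum_{t=r_j}^jd_{r_jt}(G)\Big).\tag{12}
$$
Independent standard Gaussian inputs attain this minimum almost surely.

**Proof.** A *law* at time $j$ is a homogeneous linear equation in $w_{[0,j]}$ that all experiments satisfy. Choosing $p$ laws at each $j$, with independent coefficients of $y(j)$, defines a causal map that reproduces the data. If $q$ of the laws at $j$ involve only $[i,j]$, this map has $d_{ij}\le p-q$. On the other hand, every map reproducing the data has $d_{ij}\ge\hat d_{ij}$.

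The coefficients of $y(j)$ in laws on $[i,j]$ form a subspace of dimension $p-\hat d_{ij}$. These subspaces are nested, and they equal $\mathbb R^p$ for $i\le s_j$. Choose a basis adapted to them, and for each basis vector choose a shortest law. The resulting map $G^\circ$ has $d_{ij}(G^\circ)=\hat d_{ij}$ for all $i,j$. It lies in $\mathcal M(n,\mu)$ because the true plant does.

*Sufficiency in (a).* By (10) and (11), the data span the trajectories of $G^\circ$ on each $[r_j,j]$. Let $G'\in\mathcal M(n,\mu)$ reproduce the data. Then $d_{r_jj}(G')=0$. This is immediate if $r_j=0$ or $r_j=j-\mu$. If $\hat n_{r_j}=n$, the order bound forces equality in all the inequalities $d_{r_jt}(G')\ge\hat d_{r_jt}$, and $\hat d_{r_jj}=0$.

Suppose inductively that $G'$ and $G^\circ$ give the same outputs before $j$. Under both maps, $y(j)$ is a linear function of $(w_{[r_j,j-1]},u(j))$. The two functions have the same domain and agree on the data, which span that domain. Hence $G'=G^\circ$.

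*Necessity in (a).* If (11) fails at $j$, then some $U_t$ with $t\in[r_j,j]$ adds less than $m$ to the rank of $W_{[r_j,t-1]}$. Thus there is a law $\vartheta$ on $[r_j,t]$ that involves $u(t)$ but not $y(t)$.

Add $\vartheta$ to a longest chosen law at time $j$, which starts at $s_j$. For the resulting map, only the numbers $d_{ij}$ with $r_j<i\le s_j$ can increase, each by at most one. At these indices $\hat n_i<n$ and $i\ne j-\mu$, so the map stays in the class. It differs from $G^\circ$, since an impulse from rest at time $t$ can violate $\vartheta$.

*Part (b).* Informative data have $G=G^\circ$, so (11) gives the lower bound (12). Conversely, that many Gaussian experiments almost surely span the trajectories on every $[r_j,j]$. Then $\hat d_{ij}=d_{ij}(G)$ for $i\ge r_j$, and both vanish for smaller $i$. Hence (11) holds. ∎

**Remark 3.** If the plant lies in $\mathcal P(n,m,\nu)$ and has lag at most $\mu<N-\nu$, hierarchical excitation of order $(\nu,\mu+1)$ guarantees informativity in advance. The data span the trajectories on all windows of length $\mu+1$, by Theorem 1 for those starting at $k\ge\nu$ and by (H1) for earlier ones.

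## 6. Illustrative examples

**Example 1.** Let $n=m=\nu=L=1$ and $N=7$. Theorem 3 gives three experiments, with labels
$$
0,1,0,2,0,1,0.
$$
The cyclic labels $0,1,2,0,1,2,0$ also use three experiments, and any three consecutive input rows are independent. They are nevertheless not universal. For $A(k)=1$ and $B(0),\dots,B(4)=1,1,1,-1,-1$, they give $X_5=U_5=[0\ 0\ 1]$. On the same plant, the first design gives $X_5=[1\ 1\ {-1}]$ and $U_5=[0\ 1\ 0]$.

**Example 2.** Take $n=4$ and $m=1$, as in the linear example of [1], with $\nu=4$ and $L=1$. For 35 control steps after the warm-up, exactly 14 experiments are needed to cover every plant in the class. For $N=10^6$, exactly 72 are needed.

## 7. Conclusion

The Fundamental Lemma extends, with a converse, to all LTV plants with a known reachability window when the experiments start at rest. Hierarchical excitation takes the place of persistent excitation, and the minimum number of experiments grows logarithmically with the horizon. The same construction gives asymptotically shortest universal experiments for periodic plants in this class. For recorded input-output data, identification is decided by a rank test. The data here are exact, and necessary and sufficient conditions under noise are not addressed.

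## Appendix A: Proof of Theorem 6

Put $g=2\nu+L$, and assume $T\ge g+L$.

*Lower bound.* Cut the input into $\lceil M/T\rceil$ periods, padding the last with zeros, and regard them as an ensemble of horizon $T$. If $\lceil M/T\rceil<mf(T)$, there is a nonzero relation anchored at some $k\in[\nu,T-L]$.

Extend the plant (7) periodically. The reachability argument also covers the finitely many windows that cross a period boundary. The null vector constructed there does not depend on the state at the start of a period, so it annihilates all vectors (9) of phase $k$. Thus universality requires $M>(mf(T)-1)T$.

*Design.* Give each of the *guard* phases $0,\dots,g-1$ a private label. Label the other phases by (8) for the horizon $N=T+\nu+L$. Put
$$
l=mf(N)+(n+2)(mg+2).
$$
Assign a distinct period number in $[n+1,l-n-1]$ to each pair of a label and an input channel. Arrange that the number of each guard pair differs by at least $n+2$ from all other assigned numbers. In the period assigned to a pair, apply unit impulses to its channel at the phases carrying its label. All other inputs are zero. The length $M=(l+1)T$ equals $m\nu T\log_2T+O(T)$.

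*Universality.* Suppose $(\xi,\eta)\ne0$ annihilates (9) at a phase $k\in[0,T-1]$. Let $\Psi=\Phi(k+T,k)$. Let $\chi$ be the monic polynomial of least degree $d\le n$ with $\xi^T\chi(\Psi)=0$, so that $d=0$ when $\xi=0$. Put $k'=k+dT$.

Combine the null identities of $d+1$ consecutive periods with the coefficients of $\chi$. The state cancels, leaving
$$
\sum_tc_t^Tu(t+jT)=0\qquad(0\le j\le l-n-1),\tag{13}
$$
where $c$ is supported in $[k,k'+L-1]\subseteq[0,(n+2)T-1]$. By the spacing of the guard periods, each component of $c$ at a guard instant appears alone in one equation of (13). Hence $c$ vanishes at all guard instants.

If $d\ge1$, then $c_t=B(t)^T\Phi(k',t+1)^T\xi$ on $[k'-T+L,k'-1]$. This interval omits only $L$ cyclically consecutive phases, so it contains $\nu$ consecutive guard instants. By (6), $\xi^T\Phi(k',e)=0$ at the instant $e$ following them. Thus $\xi^T\Psi=0$ and $\chi(z)=z$. For both $d=0$ and $d=1$, the sequence $c$ therefore has the form (4) with anchor $k'$. It is nonzero and anchored at $k'$.

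Its support cannot meet both sides of a guard block. If it did, the first $\nu$ instants of the block would precede $k'$, contradicting anchoring. So $c$ is supported on the non-guard phases of a single period, and (13) says that its entries sum to zero on each label.

Shift this period to $[0,T-1]$. A nonzero anchored sequence has a nonzero entry between $\nu$ instants before its anchor and $L-1$ instants after it. The shifted anchor therefore lies in $[\nu,T+\nu]=[\nu,N-L]$. We have obtained a nonzero anchored relation for the design (8), contradicting Theorem 3 and Lemma 1. ∎
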